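# King Chasing in Chinese Chess is PSPACE-hard Against a Bare King

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a king chasing problem, Red must force checkmate while giving check on every move. Li, Zhang and Yang proved this problem NP-hard on $n\times n$ boards, using a defending army that grows with the input. We show that no defending army is needed. The problem is PSPACE-hard when Black has only his king and Red has only her king, cannons and soldiers, all on her own side of the river. The palaces keep their usual three ranks, but their width grows with the board. With a unary bound on the number of moves, the same restricted problem is PSPACE-complete. In every position we construct for this result, Red would mate in two if she were allowed one move that is not a check. A small modification shows that ordinary Chinese Chess, with the same wide palaces, is PSPACE-hard when Black has only his king and one cannon.

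**Keywords:** computational complexity, PSPACE-hardness, Chinese Chess, king chasing, bare king

## 1. Introduction

Chess-like games become intractable when the board is enlarged. In 1981, Fraenkel and Lichtenstein proved that Chess on $n\times n$ boards is EXPTIME-complete [1]. In 1983, Storer proved it PSPACE-complete under a polynomial limit on the length of the game [2]. In 1987, Adachi, Kamekawa and Iwata proved Shogi EXPTIME-complete [3]. In 2001, Yokota et al. did the same for Tsume-shogi, where the attacker may play only checks [4]. In 2019, Zhang proved Chinese Chess EXPTIME-complete [5].

The counterpart of Tsume-shogi in Chinese Chess is called *king chasing*. In 2026, Li, Zhang and Yang [6] proved that it is NP-hard and asked whether it is PSPACE-hard or EXPTIME-hard. Their black king runs through corridors built of black elephants and horses, and black rooks and cannons take part in the gadgets. Zhang's reduction [5] also gives Black an unbounded number of pieces. This leaves open how much of the difficulty is due to the defence.

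**Definition 1** (The king chasing problem in Chinese Chess).

**Input.** A position of generalized Chinese Chess with Red to move.

**Output.** Can Red force checkmate if each of her moves must give check?

Our main result removes every defender.

**Theorem 1.** *The king chasing problem is PSPACE-hard, even for positions in which*

1. *Black has no piece other than his king;*
2. *Red has only her king, cannons and soldiers, all on her own side of the river;*
3. *each palace has three ranks, its width being part of the input.*

*If the input also gives, in unary, a bound on the number of Red's moves, then the problem is PSPACE-complete under the same restrictions.*

Definition 1 imposes the obligation to check as a rule. In [6], the obligation comes from the position itself, because Black threatens mate in one. A bare king cannot make such a threat, but one more piece is enough. The next theorem covers both readings.

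**Theorem 2.** *Consider ordinary Chinese Chess, with no obligation to check.*

*(a) In every position constructed for Theorem 1, Red mates in two moves.*

*(b) Deciding whether Red has a forced win is PSPACE-hard for positions that satisfy conditions 2 and 3 and in which Black has only his king and one cannon. This holds even when, throughout Red's attack, any move of hers that is not a check allows mate in one.*

By part (a), the hardness in Theorem 1 comes entirely from the obligation to check. Both hardness results are proved by reduction from the following problem.

**Definition 2** (TQBF).

**Input.** A formula $\Phi=Q_1x_1\cdots Q_mx_m\,(C_1\wedge\cdots\wedge C_M)$, where each $Q_i$ is $\exists$ or $\forall$ and each clause $C_j=\ell_{j1}\vee\ell_{j2}\vee\ell_{j3}$ has three literals.

**Output.** Is $\Phi$ true?

**Theorem 3** ([7, 8]). *TQBF is PSPACE-complete.*

We borrow two ideas from [6]: driving the king along a line with two cannons that check in turn, and enforcing checks by a threat of mate in one. Our gadgets are different, since there are no black pieces to capture or to build walls from.

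Section 2 fixes the rules, Section 3 gives the reduction, and Section 4 states what remains unresolved.

## 2. Rules of Chinese Chess

We follow the standard rules [9] on an $n\times n$ board with $n$ even. Vertical lines are *files*, and horizontal lines are *ranks*, numbered $1,\dots,n$ from Red's side. The river lies between ranks $n/2$ and $n/2+1$. Each player's *palace* consists of the three ranks nearest to that player, within a block of central files that is the same for both players. We use three kinds of piece.

**King.** A king moves one step horizontally or vertically and stays in its palace. The two kings may not stand on one file with nothing between them.

**Cannon.** A cannon slides any distance along a rank or file over empty points. It captures along a rank or file by jumping over exactly one piece of either colour, called the *screen*.

**Soldier.** A soldier on its own side of the river moves and captures one step straight forward. It can move sideways only after crossing the river.

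A player in check must answer the check, and is checkmated if this is impossible. In king chasing, Red fails if she has no checking move. An endless sequence of checks is not a win for her. We impose no limit on the number of moves without a capture, and we do not require positions to be reachable from an opening array.

## 3. The reduction

Red will drive the black king from left to right along his back rank, and will mate him if he reaches the right edge of the palace. She gives check by sliding cannons onto his file. Some of these cannons come from files that he has yet to cross, and their absence changes which checks are available there later. This is how the position remembers an assignment. Black makes his choices by deciding whether to step back.

### 3.1. The corridor

Number the files of the palace $1,\dots,N$. The next file on the right, $N+1$, is outside the palace and is used for storage. The black king starts on file 1 and rank $n$. The red king stands on file 7 and rank 1.

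The rank $n/2+1-d$ has *depth* $d$. Thus depth 1 is Red's rank next to the river. One piece is *in front of* another if its depth is smaller. For $1\le r\le L$, *lane* $r$ is the rank of depth $2r$.

All cannons stand on lanes, and all soldiers have depth between 1 and $2L+1$. The board will be large enough that all these pieces are on rank 5 or above. Every palace file contains a soldier, so the kings never face each other. Every palace file starts with at most one cannon.

Ignoring the black king, call a file *hot* if its second piece from the front is a cannon, and *cold* otherwise. In Black's half, every point of a hot file is attacked, and no point of a cold file is attacked along that file.

**Lemma 1.** *Suppose the pieces are placed as above, and the black king is on rank $n$ on a cold file $k$ that contains at most one cannon. Red's checking moves are exactly those in which a cannon slides along its lane onto file $k$ and makes it hot. Black's legal replies are exactly the steps along rank $n$ to a neighbouring cold file of the palace.*

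*Proof.* The soldiers are too far away to attack the king after one move. Rank $n$ contains only the black king, so a cannon that moves to this rank has no screen. Hence a move gives check exactly when it makes file $k$ hot.

A move along a file does not change the order of the pieces on any file. A move of the red king cannot make a file hot, because he is behind all cannons. If a cannon leaves file $k$, no cannon remains there. The only remaining possibility is that a cannon arrives on file $k$.

Black has nothing to capture or interpose, and a step along the hot file $k$ leaves him in check. So he must step sideways onto a cold file. ∎

In all the plays considered below, the king's file contains at most one cannon when Red is to move. This will be evident at each first visit to a file and at each of the few return visits. So Lemma 1 applies throughout. Only cannons and the black king ever move, each cannon stays in its lane, and we have the following fact.

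> **(∗)** A cannon lands only on the king's file. Hence a palace file that the king has not yet visited has its initial contents, except that it may have lost its cannon.

### 3.2. The basic files

Every palace file is of one of three kinds. Let $I=\{r,\dots,s\}$ be an interval of lanes.

- A **post** contains a single soldier. It is a **blank** if the soldier has depth 1. It is the **fence** of lane $r$ if the soldier stands on lane $r$.
- The **window** $W(I)$ contains two soldiers, at depths $2r-1$ and $2s+1$.
- The **switch** $S(c,I)$ contains the two soldiers of $W(I)$ and a cannon $c$ whose lane is in front of $I$. We call this file the *home* of $c$.

A switch whose cannon has left is a window. All three kinds of file are cold, so by (∗) every unvisited palace file is cold. When $I$ consists of the lanes of certain cannons, we name those cannons in place of $I$.

**Lemma 2.** *Suppose a cannon lands on the king's file.*

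*(a) On a post, it gives check if and only if it lands behind the soldier.*

*(b) On $W(I)$, it gives check if and only if its lane belongs to $I$.*

*(c) On a file containing the soldiers of $W(I)$ and one cannon in front of them, it gives check if and only if its lane is in front of $I$.*

*Proof.* In (a) and (b), the new cannon is the only cannon on the file. It is the second piece exactly in the stated cases. In (c), if it lands in front of both soldiers, then the first two pieces are cannons. Otherwise the second piece is a soldier. ∎

Thus a switch $S(c,I)$ accepts checks from the lanes in front of $I$ while $c$ is at home. After $c$ has left, it accepts checks only from $I$.

### 3.3. The fence gadget

Fences control which cannons can reach which files. We first divide the lanes into groups. Within each group, the lanes are listed from front to back.

- If $Q_i=\exists$, *group* $i$ has two lanes, holding cannons $\bar X_i$ and $X_i$.
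- If $Q_i=\forall$, group $i$ has five lanes. The first holds two cannons $U_i,V_i$. The second holds $T_i$. The third, called $Z_i$, holds no cannon. The last two hold $\bar X_i$ and $X_i$.
- Group $m+1$ has one lane for each of the cannons $D_{11},D_{12},D_{13},\dots,D_{M1},D_{M2},D_{M3},E$.

We call $X_i$ the cannon of the literal $x_i$, and $\bar X_i$ the cannon of $\neg x_i$.

From front to back, the groups come in the order $m+1,m,\dots,1$. Behind them are three last lanes, holding cannons $R_0,R_1,G$ in that order.

The *fence gadget* of a group consists of the fences of its lanes, arranged from left to right in order of increasing depth. The palace files, from left to right, are:

1. two blanks;
2. for $i=1,\dots,m$, the fence gadget of group $i$, followed by the variable gadget of $x_i$;
3. the fence gadget of group $m+1$;
4. the clause gadgets of $C_1,\dots,C_M$;
5. the consistency gadgets of $x_1,\dots,x_m$;
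6. one more blank, if it is needed to make $N$ even.

The gadgets are defined in the next four subsections. The cannons $T_i,E,R_0,R_1,G$ start on file $N+1$. Every other cannon starts at its home, which lies to the right of its fence.

Only fences have soldiers on lanes. So a cannon slides freely over all files to the right of its fence, except that $U_i$ and $V_i$ obstruct each other. The cannons $R_0,R_1,G$ have no fences and can reach every file.

**Lemma 3.** *When the king first reaches the variable gadget of $x_i$, no cannon of group $i$ has moved. Every other cannon that can ever reach this gadget is in a lane behind group $i$.*

*Proof.* Consider a cannon of group $i$. The only files it can reach to the left of the gadget are fences of lanes behind its own. It would land there in front of the soldier, which is not a check by Lemma 2(a). So it has not moved.

The lanes in front of group $i$ belong to the groups $i+1,\dots,m+1$. Their fences lie to the right of the gadget, so their cannons cannot reach it. ∎

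### 3.4. The existential variable gadget

If $Q_i=\exists$, the gadget is the single window $W(\bar X_i,X_i)$. By Lemma 2(b), Red must check there with $X_i$ or with $\bar X_i$, and she may choose either.

### 3.5. The universal variable gadget

Let $Q_i=\forall$, and drop the subscript $i$. The gadget consists of three consecutive files,

$$A=W(U,T),\qquad B=S(U,Z),\qquad C=S(V,X).$$

They are shown in Figure 1, together with the fences that precede them.

```
                    fences        A  B  C
                 .  .  .  .  .    s  .  .
 lane of U, V    s  .  .  .  .    .  U  V
                 .  .  .  .  .    .  .  .
 lane of T       .  s  .  .  .    .  .  .    <-- T
                 .  .  .  .  .    s  s  .
 lane Z          .  .  s  .  .    .  .  .
                 .  .  .  .  .    .  s  .
 lane of X-bar   .  .  .  s  .    .  .  .    <-- X-bar
                 .  .  .  .  .    .  .  s
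 lane of X       .  .  .  .  s    .  .  .    <-- X
                 .  .  .  .  .    .  .  s
```

*Figure 1: The universal variable gadget. The letter s marks a red soldier, and the black king is far above. Cannons marked by arrows start further to the right.*

**Lemma 4.** *Suppose the king has just reached $A$ for the first time.*

*(a) If the file to the left of $A$ is hot, Red can drive the king to the file to the right of $C$ within five moves, leaving $C$ hot. She moves exactly one of $X,\bar X$, and otherwise only $T,U,V$.*

*(b) Black can choose either of $X,\bar X$ and play so that he is not mated in the gadget, and leaves it only to the right and only after the chosen cannon has moved.*

*Proof.* By Lemmas 2 and 3, only cannons of group $i$ can give check on $A$, $B$ or $C$. The table lists all of Red's checks in six positions.

| Position | King | $T$ | $U$ | $V$ | All checks |
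|---|---|---|---|---|---|
| $p_0$ | $A$ | file $N+1$ | $B$ | $C$ | $T\to A$, $\;U\to A$ |
| $p_1$ | $B$ | $A$ or $C$ | $B$ | $C$ | $T\to B$ |
| $p_2$ | $C$ | $B$ | $B$ | $C$ | $T\to C$, $\;\bar X\to C$ |
| $p_3$ | $A$ | $B$ | $B$ | $C$ | $T\to A$, $\;U\to A$ |
| $p_4$ | $B$ | $B$ | $A$ | $C$ | $U\to B$, $\;V\to B$ |
| $p_5$ | $C$ | $B$ | $A$ | $B$ | $X\to C$ |

The rows $p_0,p_3,p_5$ follow from Lemma 2(b), and the rows $p_1,p_2,p_4$ from Lemma 2(c). Here we also use that $U$ and $V$ share a lane. While $U$ is on $B$, the cannon $V$ can reach neither $A$ nor $B$. While $V$ is on $C$, the cannon $U$ cannot land there.

By Lemma 3, play starts at $p_0$. Call the position after $T\to B$ in $p_1$ the *fork*. At the fork, $A$ and $C$ are both cold. Black may step right to $p_2$ or left to $p_3$.

(a) Red plays $T\to A$. The king must step to $B$, and $T\to B$ produces the fork.

If Black steps right, Red plays $\bar X\to C$. Both $B$ and $C$ are now hot, so the king leaves to the right.

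If Black steps left, Red plays $U\to A$. This leaves only $T$ on $B$, so $B$ is cold. The file to the left of $A$ is still hot, so the king must step to $B$, reaching $p_4$. Red plays $V\to B$. Since $A$ is hot, the king must step to $C$, reaching $p_5$. Red plays $X\to C$. Since $B$ is hot, the king leaves to the right.

(b) In $p_0$, Black answers either check by stepping to $B$. After $U\to A$, the file $B$ is a window whose only lane $Z$ holds no cannon, so Red has no further check. After $T\to A$, play passes through $p_1$ to the fork.

To force $\bar X$, Black always steps right at the fork. If Red plays $T\to C$ in $p_2$, then $B$ becomes cold. Black returns to $B$, reaching $p_1$, and the fork recurs. Red's only other check in $p_2$ is $\bar X\to C$, after which Black leaves to the right.

To force $X$, Black always steps left at the fork. Both checks in $p_3$ make $B$ cold, and he steps to $B$. After $T\to A$ this gives $p_1$, and the fork recurs. After $U\to A$ it gives $p_4$. There $U\to B$ restores the fork, while $V\to B$ lets him step to $C$, reaching $p_5$. Red's only check is then $X\to C$, after which Black leaves to the right. ∎

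### 3.6. The clause gadget

For $s=1,2,3$, let $Y_{js}$ be the cannon of the literal $\ell_{js}$. The gadget of $C_j$ consists of the four files

$$W(D_{j1},D_{j2},D_{j3}),\qquad S(D_{j1},Y_{j1}),\qquad S(D_{j2},Y_{j2}),\qquad S(D_{j3},Y_{j3}),$$

each followed by a blank. The switches are well defined because group $m+1$ is in front of all literal cannons.

**Lemma 5.** *Suppose the king crosses this gadget from left to right.*

*(a) For each $s\in\{1,2,3\}$, if none of $D_{j1},D_{j2},D_{j3}$ has moved before, Red can check on the four displayed files using only $D_{js}$, $Y_{js}$ and $E$.*

*(b) However she checks, she moves at least one of $Y_{j1},Y_{j2},Y_{j3}$.*

*Proof.* (a) She checks on the window with $D_{js}$. The home of $D_{js}$ becomes $W(Y_{js})$, and she checks there with $Y_{js}$. The other two switches still hold their cannons. By Lemma 2(c), she can check on each of them with $E$.

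(b) The check on the window must be made by some $D_{js}$. By (∗), this cannon is not at home when the king arrives there. That file is then $W(Y_{js})$, where only $Y_{js}$ can give check. ∎

### 3.7. The consistency gadget

The gadget of $x_i$ consists of the two adjacent switches

$$S(X_i,G),\qquad S(\bar X_i,G),$$

followed by a blank. These switches are the homes of the two literal cannons.

**Lemma 6.** *Suppose the king has just reached this gadget for the first time.*

*(a) If exactly one of $X_i,\bar X_i$ has moved, Red can check on one of the two switches with $G$ and on the other with $E$.*

*(b) If both have moved, Black can avoid checkmate forever.*

*Proof.* (a) The vacated switch is $W(G)$, where $G$ gives check. On the other switch, $E$ gives check by Lemma 2(c).

(b) Both files are $W(G)$, so $G$ is the only cannon that can check on either. When $G$ lands on one of them, the other contains no cannon and is cold. Black steps back and forth between the two. ∎

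### 3.8. Piecing together

The construction has $L\le 5m+3M+4$ lanes and $N\le 11m+11M+4$ palace files. Let $n$ be the least even integer with $n\ge\max(N+2,\,4L+10)$, and centre the palace files on the board. Depth $2L+1$ is then rank $n/2-2L\ge5$, as required in Section 3.1. The position satisfies conditions 1–3 of Theorem 1 and can be computed in polynomial time.

We view $\Phi$ as the usual game in which the variables are assigned in order. Red assigns the existential variables and wants all clauses to be true. Black assigns the universal variables.

**Lemma 7.** *If $\Phi$ is true, Red can force checkmate with at most $N+2m$ consecutive checks.*

*Proof.* Fix a winning strategy for Red in the formula game. On the board she plays as follows.

- On a post, she checks with $R_0$ if the file number is even and with $R_1$ if it is odd. These cannons are behind every fence, so Lemma 2(a) applies.
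- In an existential gadget, she checks with the cannon of the literal that her strategy makes true.
- In a universal gadget, she follows Lemma 4(a). She regards the literal whose cannon moves as the one Black has made true.
- In the gadget of $C_j$, she picks a true literal $\ell_{js}$ and follows Lemma 5(a). Such a literal exists because her strategy is winning.
- In a consistency gadget, she follows Lemma 6(a). This is possible because the literal cannons she has moved are exactly those of the true literals.

We claim that whenever the king first reaches a file $k>1$ outside the universal gadgets, file $k-1$ is hot and remains hot after Red's check. The same reasoning shows that the file to the left of $A$ is hot on entry to a universal gadget, as Lemma 4(a) requires.

File $k-1$ is hot on arrival, because Red has just checked there. It remains hot provided her next check does not take a cannon from it. On a post, she uses one of $R_0,R_1$, and the parity rule ensures that this cannon is not on file $k-1$. On the second switch of a consistency gadget, she uses whichever of $E,G$ she did not use on the first. Every other window or switch outside the universal gadgets is preceded by a post. That post holds $R_0$ or $R_1$, and she uses neither on a window or switch. This proves the claim.

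So the king is driven to the right, apart from at most one backward step in each universal gadget. File $N$ is a blank. After the check there, files $N-1$ and $N$ are hot and file $N+1$ is outside the palace. This is checkmate. Red has used one move per file and at most two extra moves per universal gadget. ∎

**Lemma 8.** *If $\Phi$ is false, Red cannot force checkmate by consecutive checks.*

*Proof.* Fix a winning strategy for Black in the formula game. On the board, Black answers each check by stepping right, except in the universal gadgets and in one consistency gadget specified below. These steps are legal because unvisited files are cold. If Red ever runs out of checks, she has failed, so assume that she does not.

In an existential gadget, Black regards the literal whose cannon gives check as the one Red has made true. In a universal gadget, he consults his strategy and uses Lemma 4(b) to force the cannon of the literal he wants to make true. If play stays in that gadget forever, he is never mated.

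Otherwise all variables receive values, and the cannon of every true literal has moved. Since Black's strategy is winning, some clause $C_j$ is false. By Lemma 5(b), while the king crosses the gadget of $C_j$, Red moves the cannon of one of its literals. This literal is false, so the cannon of the opposite literal has also moved.

Let $x_i$ be the variable of these two literals. Black keeps stepping right until he reaches the consistency gadget of $x_i$, which lies to the left of file $N$. By Lemma 6(b), he is never mated. ∎

*Proof of Theorem 1.* By Lemmas 7 and 8, Red wins the constructed king chasing problem if and only if $\Phi$ is true. Theorem 3 gives PSPACE-hardness.

The same equivalence holds when Red is limited to $N+2m$ moves, so the bounded problem is also PSPACE-hard. With a unary bound, the game tree has polynomial depth and can be searched depth first in polynomial space. Hence the bounded problem is PSPACE-complete. ∎

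### 3.9. The mate-in-one gadget

To make the position itself enforce the checks, we fill the first three ranks of files $1,\dots,8$ as in Figure 2. The red king stays where he was. Coordinates below are (file, rank).

```
 rank 3    s  s  s  s  s  s  s  s
 rank 2    s  s  s  s  s  s  s  s
 rank 1    s  s  c  s  s  s  K  s
 file      1  2  3  4  5  6  7  8
```

*Figure 2: The mate-in-one gadget. K is the red king, c is a black cannon, and s is a red soldier.*

**Lemma 9.** *Adding this gadget changes neither Red's checks nor Black's replies to them. If Red makes a move that is not a check, Black mates in one.*

*Proof.* The new pieces are behind all lanes, and none is a red cannon. So they do not affect which files are hot. The black cannon can move only by capturing inside the gadget, and this never answers a check. No red cannon can capture it, since at least two soldiers shield it in each direction. No soldier can capture it either, since it is on rank 1. This proves the first statement.

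Now suppose Red makes a move that is not a check. Within the gadget only the soldiers on rank 3 can move, and they stay on their files. So ranks 1 and 2 of the gadget are unchanged.

Black captures on $(5,1)$, jumping over $(4,1)$. His cannon now checks the red king over the screen on $(6,1)$. The red king is surrounded by his own soldiers. The screen is blocked by the soldier on $(6,2)$, and there is no empty point on which to interpose. Any red cannon on rank 1 or file 5 has at least two pieces between itself and $(5,1)$, and no soldier can capture sideways or backward. So Red is checkmated. ∎

*Proof of Theorem 2.* (a) In the position of Section 3.8, files 1 and 2 are blanks. Red moves $R_0$ to file 2, making it hot without giving check. Black's only legal move is one step down file 1. Red then moves $R_1$ to file 1. Files 1 and 2 are both hot and the king cannot leave the palace, so he is checkmated.

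(b) Add the gadget of Figure 2 to the position of Section 3.8. If $\Phi$ is true, Red wins as in Lemma 7. If $\Phi$ is false, Black follows Lemma 8 for as long as Red checks, and mates by Lemma 9 as soon as she stops. So Red has a forced win if and only if $\Phi$ is true. ∎

## 4. Conclusion

King chasing in Chinese Chess is PSPACE-hard against a bare king, even when Red uses only cannons and soldiers that never cross the river. This strengthens the NP-hardness theorem of [6] while reducing Black's army to the smallest possible. With a unary bound on the number of moves, the classification is exact.

Two limits of the proof remain. First, the king crosses each gadget only once. Without a move bound, we therefore place the bare-king problem only between PSPACE-hardness and the EXPTIME upper bound given by solving the whole position graph. Second, the reduction needs a palace whose width grows with the formula. It does not determine the complexity of chasing a bare king in the $3\times3$ palace.
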